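# Overcomplete Additive Decoders: Identifying Any Number of Objects from a Few Observed Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive decoder explains an observation as a sum of object-specific terms. Existing identifiability guarantees for such decoders need more observed coordinates than latent variables. We show that the number of coordinates required does not depend on the number of objects at all. If each object has $m$ degrees of freedom, then $m+2$ observed coordinates determine a generic additive decoder, and the number of objects, from the distribution of the data. The latents may be dependent, the decoder need not be injective, and no auxiliary variable is used. We require a smooth latent density that is positive at a *fold*, a nondegenerate critical point of the decoder. When the objects are independent, $m+1$ coordinates suffice and the source distributions are identified too. This gives overcomplete nonlinear independent component analysis (ICA) with two sensors and any number of scalar sources. Both thresholds are sharp.

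## 1 Introduction

A central question in representation learning is when unlabeled observations determine the parts that produced them. Lachapelle et al. [1] gave an answer for decoders that add up object-specific images. Such decoders are identifiable without independence assumptions, and they can render combinations of objects absent from the training data.

For $K$ objects with $m$ degrees of freedom each, their theorem needs an injective decoder and at least $Km(m+3)/2$ observed coordinates. Later work relaxed additivity and global injectivity [4, 5], but the argument still reads the objects off the geometry of a data manifold of dimension $Km$.

That geometry is unavailable when many sources reach a few sensors, or when many features are superposed in one activation vector. The data then fill an open set, a linear autoencoder reconstructs them perfectly, and a typical observation has a continuum of explanations. We show that the objects can still be determined. The information lies in the singularities of the data distribution.

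### 1.1 Contributions

Our first contribution is an identifiability theorem for additive decoders with $d_x\ge m+2$ observed coordinates, an unknown number of objects and dependent latents (Theorems 1 and 2). It implies Cartesian-product extrapolation (Corollary 1). For scalar objects, the nonlinearity condition is explicit.

Our second contribution concerns independent objects. Here $d_x\ge m+1$ suffices, and the whole generative model is identified (Theorem 3).

Finally, we prove that neither threshold can be lowered (Section 4). For generic models with a fold, the situation is as follows, whatever $K\ge2$ is.

| Observed dimension | Dependent objects | Independent objects |
|---|---|---|
| $d_x=m+1$ | not identifiable in general | decoder and sources identified |
| $d_x\ge m+2$ | decoder identified | decoder and sources identified |

If $d_x\le m$, a single object can absorb the whole observation.

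**Notation.** Smooth means $C^\infty$ and analytic means real analytic. Manifolds have no boundary. We write $Dg$ for a Jacobian and $[n]$ for $\{1,\dots,n\}$. The $r$-jet of a function is its Taylor polynomial of degree $r$. Hats mark learned quantities.

## 2 Background & Literature review

**Identifiability of structured decoders.** The closest work is [1], whose model and notion of identification we adopt. Compositional decoders [2, 3] and decoders with asymmetric interactions [4] are also assumed to be diffeomorphisms onto their images. Matthes et al. [5] allow non-invertible generators, provided they are locally injective. All these results therefore need $d_x\ge d_z$, where $d_z$ is the latent dimension. Ours do not subsume them, since we match distributions and assume more smoothness.

**Relation to ICA.** Nonlinear ICA is unidentifiable in general [6]. The usual remedies add auxiliary variables [7] or restrict the mixing [8], and keep the mixing injective. Overcomplete *linear* ICA has a classical theory [9–11], in which the mixing directions can be identified but the source distributions need not be. To our knowledge, Theorem 3 is the first counterpart for nonparametric additive mixing with i.i.d. data. For sums of feature manifolds, [12] studies uniqueness of the decomposition of a point given the dictionary. Here the dictionary is the unknown.

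**Origins of the proof techniques.** Lie and Wirtinger studied hypersurfaces that are sums of curves in two ways, which is the case $m=1$, $K=d_x-1$; see [13]. They used the converse of Abel's theorem [14, 15]. Lemma 4 is a version of that classical result, with a proof in the manner of Darboux.

For generic decoders, we differentiate a hypothetical second decomposition, as is done for tensors [16]. We then count leading terms, as in rank bounds for webs [15]. Recovering geometry from singularities is familiar from tomography [17]. Our counterexample combines Minkowski addition of hedgehogs [18] with Moser's flow argument [19].

## 3 Additive decoders without injectivity

**Assumption 1 (Data-generating process).** The latent space is $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$, where each $\mathcal Z_k$ is a connected manifold of dimension $m$. Observations are
$$x=f(z)=\sum_{k=1}^K f_k(z_k)\in\mathbb R^{d_x},\tag{1}$$
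where each $f_k$ is a smooth immersion and $z$ has a smooth density $p$. One of the following holds.

- (a) The density $p$ has compact support.
- (b) Each $\mathcal Z_k$ is $\mathbb R^m$ and $p$ is a Schwartz function. Each $f_k$ has bounded derivatives of every positive order, and $\liminf_{\|z_k\|\to\infty}\|Df_k(z_k)^\top\theta\|>0$ for a dense set of $\theta\in\mathbb R^{d_x}$.

Case (a) includes compact factors such as phases and rotations. Case (b) includes correlated Gaussian latents passed through scalar softplus networks with nonzero asymptotic slopes. Nothing is assumed about the injectivity of the sum $f$.

**Objective.** A *learned model* $(\hat f,\hat p)$ has any number $L$ of blocks of dimension $m$ and satisfies Assumption 1. It *fits the data* if $\hat f(\hat z)$, with $\hat z\sim\hat p$, has the same distribution as $x$.

**Definition 1 (Folds).** A *fold* of $f$ is a pair $(z,\theta)\in\mathcal Z\times\mathbb R^{d_x}$ such that each $z_k$ is a critical point of $\theta^\top f_k$ with invertible Hessian.

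At a fold, the linear measurement $\theta^\top x$ is stationary in every object at once. Folds exist in each of the following situations.

- The sufficient nonlinearity assumption of [1] holds at some point. One can then prescribe the first and second derivatives of all the $\theta^\top f_k$ there.
- Every $\mathcal Z_k$ is compact.
- $m=1$ and some linear measurement is non-monotone in every source.

In the last two cases, critical points exist for an open set of $\theta$. They are nondegenerate for almost every $\theta$, by the proof of Lemma 1.

**Remark 1 (Noise).** If both models satisfy (a), we may add independent centered Gaussian noise of unknown covariance $\Sigma$. Indeed, $\log\mathbb E e^{s\theta^\top x}=s^2\theta^\top\Sigma\theta/2+O(s)$ determines $\Sigma$, and dividing characteristic functions removes the noise.

### 3.1 Identifiability analysis

**Definition 2 (Identification).** The decoder $\hat f$ *identifies $f$ on* an open box $\prod_kO_k\subseteq\mathcal Z$ if $L=K$ and there are a permutation $\pi$, open sets $\hat O_j\subseteq\hat{\mathcal Z}_j$, diffeomorphisms $v_j:\hat O_j\to O_{\pi(j)}$ and vectors $c_j$ such that
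$$\hat f_j=f_{\pi(j)}\circ v_j+c_j\ \text{ on }\hat O_j,\qquad \sum_jc_j=0.\tag{2}$$
The identification is *global* if $O_k=\mathcal Z_k$ and $\hat O_j=\hat{\mathcal Z}_j$ for all $j,k$.

These are the same indeterminacies as in the injective case [1, Theorem 2]. We state the theorem first and define *regular* folds afterwards.

**Theorem 1 (Local identification).** *Let $d_x\ge m+2$ and let Assumption 1 hold. Suppose $f$ has a regular fold $(z^*,\theta^*)$ with $p(z^*)>0$. Then every learned model that fits the data has $L=K$ and identifies $f$ on nonempty open boxes arbitrarily close to $z^*$.*

The proof is in Appendix A.3. As $\theta$ varies, the fold moves along points $z_k(\theta)$, and the characteristic function of $x$ oscillates along the ray $\lambda\theta$ with frequency
$$H(\theta)=\sum_kh_k(\theta),\qquad h_k(\theta)=\theta^\top f_k(z_k(\theta)).$$
So the data reveal $H$. Up to scaling, $H$ is a function of $d_x-1$ variables, whereas each $h_k$ is built from functions of $m$ variables. When $d_x-1>m$, we show that the sum determines its terms.

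**Sufficient nonlinearity.** An analytic curve $g$ has *transcendental tangents* if some three linear combinations of the coordinates of $g'$ satisfy no nonzero homogeneous polynomial equation.

Coordinates are *adapted* to a fold $(z,\theta)$ if they consist of charts centered at the $z_k$ and of linear coordinates on $\mathbb R^{d_x}$ ending with $\theta^\top x$. The appendix constructs an integer $R$ and nonzero polynomials $\Delta,\Delta'$ that depend only on $K,m,d_x$.

**Definition 3 (Regular folds).** A fold is *regular* in any of the following cases.

- (i) $m=1$, $d_x\ge3$, every $f_k$ has transcendental tangents, and no two of the vectors $f_k'(z_k)$ are parallel.
- (ii) $d_x\ge m+2$ and, in some adapted coordinates, $\Delta$ does not vanish at the $R$-jets of the blocks (Lemma 5).
- (iii) $d_x=m+1$, $p=\prod_kp_k$ is positive and, in some adapted coordinates, $\Delta'$ does not vanish at the $R$-jets of the blocks and their log-densities (Lemma 7).

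Call a smooth finite-dimensional family of models, indexed by $w$, *flexible* if at every $z$ the map from $w$ to the $(R+1)$-jets of the blocks is a submersion. When $d_x=m+1$, the densities must be positive products, and the map also records the derivatives of the $\log p_k$ of orders $1,\dots,R$. On $\mathbb R^m$, perturbations by the features $z^\alpha e^{-\|z\|^2}$, $|\alpha|\le R+1$, have this submersion property.

**Proposition 1 (Regularity is typical).** *Regular folds form an open subset of the folds. They are dense among the folds*

1. *if $m=1$, $d_x\ge 3$, all blocks have transcendental tangents, and no two blocks share an arc of tangent directions;*
2. *for Lebesgue-almost every member of any flexible family, if $d_x\ge m+1$.*

**Example 1 (Any number of sources, three sensors).** Let $s(t)=\log(1+e^t)$, take distinct irrational $\omega_1,\dots,\omega_K>0$, and set
$$f_k(t)=\big(t,\ s(t)-t/2,\ s(\omega_kt)\big).$$
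The tangents are transcendental because $e^t$ and $e^{\omega_kt}$ are algebraically independent. The pair $z=0$, $\theta=(0,1,0)$ is a fold, with pairwise non-parallel tangents $(1,0,\omega_k/2)$. Theorems 1 and 2 apply for every nondegenerate Gaussian distribution of $z$.

**Example 2 (Importance of regularity).** The decoder $f(z)=(Az,\|z\|^2)$ is additive and has a fold at $0$. So is $f(Oz)$ for every orthogonal matrix $O$. After rotating the latent density, it generates the same data from different curves.

#### 3.1.1 From local to global identification

As in [1], the global statement assumes that the individual blocks are injective.

**Theorem 2 (Global identification).** *In Theorem 1, suppose also that all true and learned blocks are proper analytic embeddings. Then the identification is global.*

For compact factors, there is also a version that uses no density.

**Proposition 2 (The convex hull suffices).** *Let $d_x\ge m+2$ and $L\le K$. Suppose all true and learned blocks are analytic embeddings of compact connected manifolds, and regular folds of $f$ are dense among its folds. If $f(\mathcal Z)$ and $\hat f(\hat{\mathcal Z})$ have the same convex hull, then $\hat f$ identifies $f$ globally.*

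### 3.2 Cartesian-product extrapolation

Let $v:\hat{\mathcal Z}\to\mathcal Z$ be the block-wise diffeomorphism assembled from $\pi$ and the $v_j$. Summing (2) over $j$ gives the following.

**Corollary 1 (Cartesian-product extrapolation).** *Under the assumptions of Theorem 2, $\hat f=f\circ v$ on the whole product $\hat{\mathcal Z}$.*

Every recombination of learned blocks is thus rendered as the true decoder would render it, including those outside the training support. Additivity carries the agreement from the folds to a box, and analyticity extends it along each object.

### 3.3 Overcomplete nonlinear ICA

When $d_x<d_z$, an unrestricted $p$ cannot be identified, because mass can be moved along the fibers of $f$. Independence removes this ambiguity and saves one observed dimension.

**Theorem 3 (Identification of independent sources).** *Let $d_x\ge m+1$. Suppose the true and learned models satisfy Assumption 1, their blocks are proper analytic embeddings, and their densities are products of positive analytic densities. Suppose the true model has a fold, and regular folds are dense among its folds. If the learned model fits the data, then it identifies $f$ globally, and each $v_j$ pushes $\hat p_j$ forward to $p_{\pi(j)}$.*

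The joint law of sources and observation is therefore identified, and so is the posterior of the sources. By Proposition 1, the regularity hypothesis holds for almost every model, and for Example 1. It is not imposed on the learned model.

When $d_x=m+1$, the frequency $H$ no longer determines its terms. Under independence, however, the logarithm of the entire high-frequency expansion is additive, and $1/\lambda$ supplies the missing variable. The proof is in Appendix A.4.

## 4 Sharpness

**One dimension fewer fails for dependent objects.** The failure affects every model with compact factors.

**Theorem 4 (Non-identifiability at $d_x=m+1$).** *Let $d_x=m+1$, $K\ge2$, and let all $\mathcal Z_k$ be compact. For every model satisfying Assumption 1, there is another on the same latent space that fits the data and whose set $\hat f_1(\mathcal Z_1)$ is not a translate of any $f_k(\mathcal Z_k)$. If the $f_k$ are analytic embeddings, so are the $\hat f_k$.*

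**Critical points are necessary.** Suppose $p$ has compact support and $Df$ is surjective throughout it. Then $x$ has a smooth, compactly supported density $p_x$. Let $A=Df(z)$ for some $z$ in the support, and let $\Pi$ be the projection onto $\ker A$. The linear decoder $A$ fits the data, with latent density proportional to $p_x(A\hat z)\chi(\Pi\hat z)$ for a bump function $\chi$.

**Independence does not help below $m+1$.** If $d_x=m$, then $Df$ is always surjective. For compactly supported $p$, one block with the identity decoder and density $p_x$ fits the data, and this model is trivially independent. Even the number of sources is lost.

## 5 Conclusion

The number of observed coordinates needed to identify an additive decoder is set by the dimension of one object. It is $m+2$ for dependent objects and $m+1$ for independent ones.

These are population statements. The signal we use decays like $\lambda^{-d_z/2}$, and we prove no sample-complexity bound. We also do not know whether Theorem 3 holds without a fold, or whether regularity has a simple description when $m\ge2$ or $d_x=m+1$.

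## Appendix A: Identifiability analysis

### A.1 Useful definitions and lemmas

To *shrink* an open set of vectors $\theta$ is to replace it by a nonempty connected open subset. Given finitely many continuous functions, we can shrink until any two are either identical or nowhere equal. If finitely many closed sets cover the open set, we can shrink into one of them.

**Branches.** Let $g$ be an immersion of an $m$-manifold. By the implicit function theorem, a nondegenerate critical point of $\theta^\top g$ extends to a smooth *branch* $z(\theta)$ of such points. Write $Q(\theta)$ for the Hessian, $T(\theta)$ for the image of $Dg(z(\theta))$, and $h(\theta)=\theta^\top g(z(\theta))$ for the *height*. Differentiating $Dg(z(\theta))^\top\theta=0$ gives
$$Dz=-Q^{-1}Dg^\top,\qquad \nabla h=g(z(\theta)),\qquad D^2h=-Dg\,Q^{-1}Dg^\top.\tag{3}$$

Thus $z(\cdot)$ is a submersion with $\ker Dz=T^\perp$, and $D^2h$ determines the signature of $Q$. If $\hat h=h+c^\top\theta$ on an open set, then $\hat g(\hat z(\theta))=g(z(\theta))+c$. Hence locally $\hat g=g\circ v+c$ for a diffeomorphism $v$ with $v(\hat z(\theta))=z(\theta)$.

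When $g$ is varied in a direction $\dot g$, the same calculation gives
$$\dot h(\theta)=\theta^\top\dot g(z(\theta)),\qquad \dot z(\theta)=-Q^{-1}D\dot g(z(\theta))^\top\theta.\tag{4}$$

A *sheet* is a choice of one branch for each block. Its height is $H=\sum_kh_k$.

**Lemma 1 (Stationary phase).** *Under Assumption 1, every nonempty open set of $\theta$ can be shrunk so that the following holds. Each block has finitely many disjoint branches, which contain all its critical points in the projection of $\operatorname{supp}p$. For each $\theta$, as $\lambda\to+\infty$,*
$$\mathbb Ee^{i\lambda\theta^\top x}\sim\lambda^{-Km/2}\sum_{\text{sheets}}e^{i\lambda H(\theta)}\big(A_0+A_1\lambda^{-1}+\cdots\big),\tag{5}$$
*where*
$$A_0=(2\pi)^{Km/2}\,p(z(\theta))\prod_k e^{i\pi\operatorname{sgn}(Q_k)/4}|\det Q_k|^{-1/2}.\tag{6}$$
*The law of $x$ determines the total coefficient of each term $\lambda^{-\alpha}e^{i\lambda\beta}$.*

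*Proof.* The set $\{(z_k,\theta):Df_k(z_k)^\top\theta=0\}$ is a manifold of dimension $d_x$. Its projection to $\theta$ is singular exactly where the Hessian is. By Sard's theorem, for almost every $\theta$ all critical points are nondegenerate.

In case (a), let $C_k$ be the projection of the support. In case (b), we can shrink so that $\|Df_k^\top\theta\|$ is uniformly bounded below outside a closed ball $C_k$. At a nondegenerate $\theta$, the compact set $C_k$ contains finitely many critical points. For nearby $\theta$, all critical points in $C_k$ lie on their branches.

In case (b), the region where $z_k$ is large contributes $O(\lambda^{-n})$ for every $n$, by repeated integration by parts in $z_k$. The stationary phase theorem [20, §7.7] now gives (5) and (6). The coefficients are unique because a nonzero finite sum $\sum a_\beta e^{i\lambda\beta}$ does not tend to zero. ∎

We use the following consequence of quantifier elimination, definable choice and $C^1$ cell decomposition [21, Chapters 2, 6, 7].

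**Lemma 2 (Semialgebraic alternative).** *Let $\mathcal R\subseteq\mathbb R^a\times\mathbb R^{a'}$ be semialgebraic. Either its projection to $\mathbb R^a$ lies in the zero set of a nonzero polynomial, or $\mathcal R$ contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^a$.*

The next lemma concerns polynomials graded by positive integer weights.

**Lemma 3 (Counting lowest-order terms).** *Let $V_1,\dots,V_n$ be graded spaces of polynomials, with $n\le K+1$. Suppose that for $k\ne l$ there is a homogeneous constant-coefficient differential operator $P_{kl}$, of weight at most $6$, with $P_{kl}V_l=0$ and $P_{kl}V_k=V_k$. Let $\mathcal S$ be a vector space of polynomials of weight at most $r$. Suppose every nonzero homogeneous element of any $V_k$ of weight at most $r$ is the lowest-order part of an element of $\mathcal S$. Then*
$$\dim\mathcal S\ge\sum_k\dim V_k^{\le r-6K}.$$

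*Proof.* Filtering $\mathcal S$ by order of vanishing gives $\dim\mathcal S\ge\dim\sum_kV_k^{\le r}$. The operator $P_k=\prod_{l\ne k}P_{kl}$ kills every $V_l$ with $l\ne k$, and $P_kV_k^{\le r}\supseteq V_k^{\le r-6K}$. So the image of $\sum_kV_k^{\le r}$ under $(P_1,\dots,P_n)$ contains $\prod_kV_k^{\le r-6K}$. ∎

**Constants.** Put $N(s)=\binom{s+m}{m}$, $b=6K+4$ and $r=2mb(2K+1)$. Since $N(r-b)/N(r)\ge1-mb/r$, we have
$$(2K+1)N(r-b)>2KN(r)+N(2)+1,\qquad (K+1)N(r-b)>KN(r).\tag{7}$$
Each of the series used below has finitely many coefficients of weight at most $r$, and these depend on finitely many derivatives of the blocks and densities. Fix $R>r$ so that they depend only on $R$-jets.

### A.2 A sum of heights determines its terms

**Proposition 3 (Rigidity).** *Let $d_x\ge m+2$, and let $(z(\theta),\theta)$, $\theta\in U$, be a sheet of regular folds.*

1. *If smooth functions $a_k$ satisfy $\sum_ka_k(z_k(\theta))=0$ on $U$, then each term is locally constant.*
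2. *If $\sum_kh_k=\sum_{j=1}^L\hat h_j$ on $U$, where $L\le K$ and the $\hat h_j$ are heights of $m$-dimensional immersions, then $L=K$. After shrinking, $\hat h_j=h_{\pi(j)}+c_j^\top\theta$ for a permutation $\pi$ and vectors with $\sum_jc_j=0$.*

We prove one lemma for each kind of regularity.

**Lemma 4 (Converse of Abel's theorem).** *Let $z_j(\theta)$ be branches of finitely many smooth curves $g_j$, with pairwise distinct tangent lines. Suppose $\sum_ja_j(z_j(\theta))=0$ on an open set. If $g_1$ has transcendental tangents, then $a_1'(z_1(\theta))=0$ there.*

*Proof.* Suppose $a_1'(z_1(\theta_0))\ne0$. Choose $\ell_0$ with $\ell_0^\top g_j'\ne0$ at each point $z_j(\theta_0)$. By nondegeneracy, $w_j=\theta_0^\top g_j'/\ell_0^\top g_j'$ is a local coordinate on the $j$th curve. For $\ell_1$ in a dense open set, the functions $u_j=\ell_1^\top g_j'/\ell_0^\top g_j'$ have distinct values at these points. Regard $u_j$ and $a_j$ as functions of $w_j$.

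For $\theta=\theta_0-s\ell_1-t\ell_0$, the critical point equation is $w_j=su_j(w_j)+t$. Hence $\partial_sw_j=u_j\partial_tw_j$. Let $a_{j,n}$ be a primitive of $u_j^na_j'$, with $a_{j,0}=a_j$, and put $S_n=\sum_ja_{j,n}(w_j)$. Then $\partial_sS_n=\partial_tS_{n+1}$, so $\partial_t^nS_n=\partial_s^nS_0=0$. At $s=0$, this shows that
$$M_n(t)=\sum_ja_j'(t)u_j(t)^n$$
is a polynomial in $t$ for every $n$.

Pass to an interval near $0$ on which each $a_j'$ is either identically zero or nowhere zero. Let $J\ni1$ index the latter. The Hankel matrix $(M_{\alpha+\beta})_{0\le\alpha,\beta<|J|}$ has determinant
$$\prod_{j\in J}a_j'\prod_{i<j\text{ in }J}(u_i-u_j)^2\ne0.$$
The coefficients of $\prod_{j\in J}(X-u_j)$ solve a linear system with this matrix and a polynomial right-hand side. They are therefore rational in $t$.

So $u_1$ is algebraic over $\mathbb R(w_1)$, and by analyticity this holds along the whole curve. Let $\ell_1$ run through a basis. All ratios of linear combinations of coordinates of $g_1'$ are then algebraic over $\mathbb R(w_1)$. No two such ratios are algebraically independent, contradicting the hypothesis. ∎

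For general $m$, use adapted coordinates and write $\theta=(\eta,1)$, with $\eta\in\mathbb R^{d_x-1}$ near $0$. Each block is a pair $(F,G)$ with $G$ scalar, $\nabla G(0)=0$, $D^2G(0)$ invertible and $DF(0)$ injective. Its $R$-jet ranges over an open subset of a vector space. By implicit differentiation, the $r$-jets of $z(\eta)$ and $h(\eta)$ are rational functions of it. We view $T=\operatorname{im}DF(0)$ as a space of linear forms in $\eta$. By (3), it is spanned by the linear parts of the coordinates of $z(\eta)$.

**Lemma 5.** *Let $d_x\ge m+2$. There is a nonzero polynomial $\Delta$ in the $R$-jets of $K$ blocks such that, when $\Delta\ne0$:*

- *(a) if $\sum_ka_k(z_k(\eta))$ has zero $r$-jet, then $\nabla a_k(0)=0$ for all $k$;*
- *(b) if $\sum_kh_k$ and $\sum_{j\le L}\hat h_j$ have the same $r$-jet and $L\le K$, then each $\hat T_j$ is one of the $T_k$.*

*Proof.* Identify jets with polynomials. Since $d_x-1>m$, the $T_k$ are distinct outside the zero set of a nonzero polynomial, which we take as a factor of $\Delta$.

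For spaces $T,Y$ of linear forms with $T\cap Y=0$, put $V(T,Y)=\mathbb R[T]\oplus Y\,\mathbb R[T]$. Then
$$\dim V(T,Y)^{\le r-6K}\ge(1+\dim Y)N(r-b).$$
Such spaces, for distinct $m$-dimensional $T$, admit the operators of Lemma 3. Indeed, choose a direction $\xi$ on which $T_l$ vanishes but $T_k$ does not. Then $\partial_\xi^2$ kills $V(T_l,Y_l)$. It maps $V(T_k,Y_k)$ onto itself, because $\partial_\xi$ maps $\mathbb R[T_k]$ onto itself and $\partial_\xi(yg)=y\,\partial_\xi g+y(\xi)g$.

Failures of (a) or (b) with distinct $T_k$ form finitely many semialgebraic sets of pairs. Each pair consists of the true jets and a witness, namely the jets of the $a_k$ or of the learned blocks. By Lemma 2, it suffices to show that a witness cannot depend in a $C^1$ way on the true jets over an open set. We then multiply the resulting polynomials. Below, all functions of $\eta$ are truncated at degree $r$.

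*Failure of (a).* Say $\nabla a_1(0)\ne0$. Let $\mathcal S$ be the space of all sums $\sum_kg_k(z_k(\eta))$, so $\dim\mathcal S\le KN(r)$. Its lowest-order parts include the homogeneous elements of each $\mathbb R[T_k]$.

Choose a linear form $y\notin T_1$ and a homogeneous polynomial $g$ of degree between $1$ and $r$. Vary only the first block, so that $\theta^\top\dot f_1(z_1)=y(\eta)g(z_1)$. Differentiating the relation and using (4) gives
$$y(\eta)\,\nabla a_1(z_1(\eta))^\top Q_1(\eta)^{-1}\nabla g(z_1(\eta))=\sum_k\dot a_k(z_k(\eta))\in\mathcal S.$$
Put $X=Q_1(0)^{-1}\nabla a_1(0)\ne0$. The left side equals $y\cdot\partial_Xg$, evaluated at the linear part of $z_1(\eta)$, plus higher-order terms. Since $\partial_X$ is surjective on polynomials, we obtain every homogeneous element of $y\,\mathbb R[T_1]$ up to degree $r$. Lemma 3 gives $\dim\mathcal S\ge(K+1)N(r-b)$, contradicting (7).

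*Failure of (b).* Put $e=d_x-1-m$, and let $\mathcal S$ be the space of all sums $\sum_j\theta^\top\gamma_j(\hat z_j(\eta))$ with smooth vector-valued $\gamma_j$.

For a learned block $(\hat F,\hat G)$, choose forms $y_1,\dots,y_e$ spanning a complement of $\hat T$. The equation $D\hat F(\hat z)^\top\eta+\nabla\hat G(\hat z)=0$ expresses $\eta$ as an affine function of the $y_i$, with coefficients depending on $\hat z(\eta)$. This block's contribution therefore has the form $g_0(\hat z)+\sum_iy_ig_i(\hat z)$. Hence $\dim\mathcal S\le K(e+1)N(r)$.

Differentiating the equality of heights and using (4) shows that $\theta^\top\dot f_k(z_k(\eta))\in\mathcal S$ for every variation of a true jet. These include the constants and all functions $y(\eta)g(z_k(\eta))$ with $y$ linear. The lowest-order parts of $\mathcal S$ thus include those of $V(T_k,Y_k)$, where $Y_k$ is a full complement of $T_k$. By the definition of $\mathcal S$, the same holds for each $\hat T_j$. Since some $\hat T_j$ differs from every $T_k$, Lemma 3 gives $\dim\mathcal S\ge(K+1)(e+1)N(r-b)$. This contradicts (7). ∎

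*Proof of Proposition 3.* Part 1 follows at each $\theta$ from Lemma 4 or Lemma 5(a).

For part 2, shrink so that one kind of regularity holds throughout, and any two tangent spaces, true or learned, are identical or nowhere equal. Group the branches by tangent space. Different true branches lie in different groups. Within a group, the submersions have the same kernel, so after shrinking they are functions of one another. Taking gradients of the heights gives
$$\sum_kf_k(z_k(\theta))-\sum_j\hat f_j(\hat z_j(\theta))=0.$$

For each group containing a true branch, the sum of that group's terms is constant. In case (i), this is Lemma 4, applied to each coordinate. In case (ii), every group contains a true branch by Lemma 5(b), and part 1 applies.

Since $f_k(z_k(\theta))$ is not constant, each of these $K$ groups contains a learned branch. As $L\le K$, each contains exactly one, and $L=K$. Thus $\nabla\hat h_j=\nabla h_{\pi(j)}+c_j$ with $\sum_jc_j=0$. Taking the inner product with $\theta$ finishes the proof. ∎

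### A.3 Proofs of Theorems 1 and 2 and Proposition 2

*Proof of Theorem 1.*

**Step 1: choosing the directions.** Take an arbitrarily small neighborhood $U$ of $\theta^*$ on which the sheet through $z^*$ is regular and has $p>0$. Call its height $H$. Shrink $U$ so that Lemma 1 applies to both models, and any two sheet heights are identical or nowhere equal.

**Step 2: there is no cancellation.** Other true sheets may also have height $H$. Apply Proposition 3(2) to each of them, with $L=K$. After shrinking, its block heights agree with ours up to a permutation and linear terms. By (3), it has the same total signature. The coefficients (6) of all these sheets are therefore nonnegative multiples of one complex number, and ours is nonzero. So $\lambda^{-Km/2}e^{i\lambda H(\theta)}$ has a nonzero total coefficient.

**Step 3: matching the models.** This term must occur in the learned expansion, whose powers of $\lambda$ are at most $-Lm/2$. Hence $L\le K$, and some learned sheet has height $H$. Proposition 3(2) gives $L=K$ and $\hat h_j=h_{\pi(j)}+c_j^\top\theta$. The discussion after (3) turns this into (2) on a box around a point $z(\theta)$, $\theta\in U$. ∎

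*Proof of Theorem 2.* The sets $M=f_{\pi(j)}(\mathcal Z_{\pi(j)})+c_j$ and $\hat M=\hat f_j(\hat{\mathcal Z}_j)$ are closed connected analytic $m$-dimensional submanifolds. They share an open piece by Theorem 1.

Let $O$ be the interior of $M\cap\hat M$ in $M$. A limit point of $O$ lies in both sets. Local analytic equations for $\hat M$ there vanish on an open part of a connected neighborhood in $M$, hence on all of that neighborhood. So $O$ is closed, and $O=M$. By symmetry, $M=\hat M$. Take $v_j=f_{\pi(j)}^{-1}\circ(\hat f_j-c_j)$. ∎

*Proof of Proposition 2.* Equality of convex hulls gives
$$\sum_k\max\theta^\top f_k=\sum_j\max\theta^\top\hat f_j.$$
As in the proof of Lemma 1, on some open set all critical points lie on finitely many branches. Shrink so that each maximum is the height of one branch, and the resulting true sheet is regular. Apply Proposition 3(2), followed by the proof of Theorem 2. ∎

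### A.4 Proof of Theorem 3

We first prepare the case $d_x=m+1$. In adapted coordinates, and after a translation, a block is locally a graph $(u,G(u))$ with $u\in\mathbb R^m$. Here $G(0)=0$, $\nabla G(0)=0$, and $Q=D^2G(0)$ is invertible. Its density in the coordinate $u$ is proportional to $e^{q(u)}$, with $q(0)=0$. The jets in Definition 3(iii) are those of $(G,q)$.

For a cutoff $\chi$ equal to $1$ near $0$, set
$$I[g]=\int e^{i\lambda(\eta^\top u+G(u))}g(u)e^{q(u)}\chi(u)\,du,\qquad \epsilon=\frac1{i\lambda}.$$
Stationary phase [20, §7.7] gives
$$I[1]\sim(2\pi/\lambda)^{m/2}e^{i\pi\operatorname{sgn}(Q)/4}e^{\Psi/\epsilon},\qquad \Psi=h(\eta)+\sum_{n\ge0}\epsilon^{n+1}\kappa_n(\eta).$$
Here $\kappa_0=q-\frac12\log|\det D^2G|$. The other $\kappa_n$ are real polynomials in $(D^2G)^{-1}$ and the derivatives of $G$ and $q$. All are evaluated at the critical point.

Regard $\Psi$ and $\langle g\rangle=I[g]/I[1]$ as real formal power series in $(\eta,\epsilon)$. Give $\eta$ weight $1$ and $\epsilon$ weight $2$. The coefficients of $\Psi$ of weight at least $3$ are rational in the jets of $(G,q)$. Stationary phase expansions can be differentiated in smooth parameters, so
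$$\dot\Psi=\langle\dot G\rangle+\epsilon\langle\dot q\rangle.\tag{8}$$

Put $\Lambda_Q=-\frac12\sum_{a,a'}Q_{aa'}\partial_{\eta_a}\partial_{\eta_{a'}}$.

**Lemma 6.** *If $g=O(\|u\|^s)$, then $\langle g\rangle$ has no term of weight below $s$. If $g$ is homogeneous of degree $s$, the part of weight $s$ is*
$$\langle g\rangle^0=e^{\epsilon\Lambda_Q}\big[g(-Q^{-1}\eta)\big].$$
*Moreover,*
$$\langle(Qu)_a\,g\rangle^0=-\eta_a\langle g\rangle^0-\epsilon\langle\partial_ag\rangle^0.\tag{9}$$

*Proof.* Integration by parts gives
$$\langle g\,\partial_aG\rangle=-\eta_a\langle g\rangle-\epsilon\langle\partial_ag+g\,\partial_aq\rangle.$$
The functions $\partial_aG$ are local coordinates. So every smooth function that is $O(\|u\|^{s+1})$ has the form $\sum_ag_a\partial_aG$ with $g_a=O(\|u\|^s)$. The first claim follows by induction on $s$.

Taking lowest-weight parts gives (9). This recursion and $\langle1\rangle^0=1$ determine $\langle\cdot\rangle^0$. The stated formula satisfies both, since $[\Lambda_Q,\eta_a]=-\sum_{a'}Q_{aa'}\partial_{\eta_{a'}}$. ∎

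**Lemma 7.** *There is a nonzero polynomial $\Delta'$ in the $R$-jets of $(G_k,q_k)_{k\in[K]}$ with the following properties. When $\Delta'\ne0$, we have $\sum_kn_kQ_k^{-1}\ne0$ for every nonzero integer vector with $|n_k|\le K$. If in addition $\sum_{k\le K}\Psi_k$ and $\sum_{j\le K}\hat\Psi_j$ agree in weights $3,\dots,r$, then:*

- *(a) each $\hat Q_j$ is one of the $Q_k$;*
- *(b) whenever $\hat G_j$ and $G_k$ have the same $R$-jet, $\nabla\hat q_j(0)=\nabla q_k(0)$.*

*Proof.* The first property excludes finitely many proper algebraic sets. It makes the $Q_k$ distinct. As in Lemma 5, it remains to rule out a failure of (a) or (b) whose witness is a $C^1$ function of the true jets on an open set.

For $\mu\le3$, put $V(Q,\mu)=\bigoplus_{n<\mu}\epsilon^ne^{\epsilon\Lambda_Q}\mathbb R[\eta]$. Then $\dim V(Q,\mu)^{\le r-6K}\ge\mu N(r-b)$. We have
$$(\partial_\epsilon-\Lambda_{Q'})\,\epsilon^ne^{\epsilon\Lambda_Q}g=\epsilon^ne^{\epsilon\Lambda_Q}(\Lambda_Q-\Lambda_{Q'})g+n\epsilon^{n-1}e^{\epsilon\Lambda_Q}g.$$
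A nonzero constant-coefficient operator is surjective on polynomials. So $(\partial_\epsilon-\Lambda_{Q'})^3$ kills $V(Q',\mu)$ and maps $V(Q,\mu)$ onto itself for $Q\ne Q'$. Lemma 3 therefore applies to these spaces.

Truncate at weight $r$. Let $\mathcal S$ be spanned by the monomials of weight at most $2$ and by all series $\langle g\rangle$ and $\epsilon\langle g\rangle$ of the learned blocks. By Lemma 6,
$$\dim\mathcal S\le2KN(r)+N(2)+1.$$
Differentiate the assumed equality. By (8), $\mathcal S$ contains $\langle g\rangle_k$ for homogeneous $g$ of degree $3,\dots,r$, and $\epsilon\langle g\rangle_k$ for degree $1,\dots,r-2$, for each true block $k$. Its lowest-order parts thus include those of every $V(Q_k,2)$ and every $V(\hat Q_j,2)$.

If (a) fails, there are $K+1$ distinct matrices. Then $\dim\mathcal S\ge(2K+2)N(r-b)$, contradicting (7).

If (b) fails, put $w=\hat q_j-q_k$ and write its linear part as $X^\top Q_ku$, with $X\ne0$. The $j$th learned block assigns to $g$ the series $\langle ge^w\rangle_k/\langle e^w\rangle_k$. For homogeneous $g$ of positive degree, $\mathcal S$ therefore contains
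$$\epsilon\left(\frac{\langle ge^w\rangle_k}{\langle e^w\rangle_k}-\langle g\rangle_k\right)=-\epsilon^2\langle\partial_Xg\rangle_k^0+\text{terms of higher weight},$$
where we used (9). So we may replace $V(Q_k,2)$ by $V(Q_k,3)$. Then $\dim\mathcal S\ge(2K+1)N(r-b)$, again contradicting (7). ∎

*Proof of Theorem 3.*

**Step 1: isolating one product.** Start near a true fold and shrink so that Lemma 1 applies to both models. Two distinct branches of one block cannot have identical heights, by (3) and injectivity. After shrinking, each true block has a unique highest branch. These form the unique highest sheet, which we may take to be regular.

Its coefficient (6) is nonzero. The learned model must therefore have a sheet too, and by the same argument it has a unique highest one, with nonzero coefficient. Comparing the highest frequencies in (5) gives $L=K$ and $\sum_kh_k=\sum_j\hat h_j$. It also gives equality of the full series attached to these two sheets. By independence, each is the product of its blocks' series.

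**Step 2: the case $d_x\ge m+2$.** Proposition 3(2) and the proof of Theorem 2 give global identification. Relabel the learned blocks so that $\pi$ is the identity, and let $\tilde p_k$ be the pushforward of $\hat p_k$ by $v_k$. Expression (6) is invariant under changes of latent coordinates, so
$$\sum_k\log\frac{\tilde p_k}{p_k}(z_k(\theta))=0.$$
By Proposition 3(1), each $\tilde p_k/p_k$ is constant on an open set.

**Step 3: the case $d_x=m+1$.** Take logarithms of the two products. At every $\theta$, the sums $\sum_k\Psi_k$ and $\sum_j\hat\Psi_j$ agree in weights at least $3$, because translations and normalizing constants only affect lower weights.

By Lemma 7(a) and (3), after shrinking we have $D^2\hat h_j=D^2h_{\sigma(j)}$ for a fixed map $\sigma:[K]\to[K]$. Equality of the total heights gives
$$\sum_k\big(|\sigma^{-1}(k)|-1\big)Q_k^{-1}=0,$$
so $\sigma$ is a permutation. Each $\nabla\hat h_j-\nabla h_{\sigma(j)}$ is a constant $c_j$, and $\sum_jc_j=0$. Global identification follows as before.

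Matched blocks now have the same graph function. Define $\tilde p_k$ as in Step 2. Lemma 7(b) shows that $\log(\tilde p_k/p_k)$ has zero gradient at every point $z_k(\theta)$, and these points fill an open set.

**Step 4: conclusion.** In both cases, analyticity makes $\tilde p_k/p_k$ constant on $\mathcal Z_k$. Both densities integrate to one, so they are equal. ∎

### A.5 Proof of Proposition 1

The set of folds is locally a graph over $\theta$. Adapted coordinates can be varied continuously along it, so each condition of Definition 3 is open.

For the first density claim, suppose two tangents were parallel over an open set of $\theta$. By nondegeneracy their common direction is not constant, so the two blocks would share an arc of tangent directions. Folds with pairwise non-parallel tangents are therefore dense.

For the second claim, fix a nonzero $\theta\in\mathbb Q^{d_x}$. The pairs $(w,z)$ for which $(z,\theta)$ is a fold are covered by countably many smooth graphs $z=z(w)$. On each graph, consider the map from $w$ to the adapted jets at $z(w)$.

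This map is a submersion. Indeed, flexibility realizes every variation of the jets that keeps the gradients of the $\theta^\top f_k$ zero. By (4), such a variation does not move the fold to first order. When $d_x=m+1$, keeping the first $m$ coordinates of each block fixed still realizes every variation of $(G,q)$.

The preimage of the zero set of $\Delta$, or of $\Delta'$, is thus a null set. For almost every $w$, all folds with rational $\theta$ are regular, and these are dense. ∎

### A.6 Proof of Theorem 4

**Step 1: deforming two objects.** Let $\psi(\theta)=\theta_1^3/\|\theta\|^2$. This function is odd, homogeneous of degree one and not linear. Its gradient depends only on the line through $\theta$, and $D^2\psi(\theta)\theta=0$.

Let $\nu_k(z_k)\in\mathbb{RP}^m$ be the normal line of $f_k$. Define
$$f_1^\tau=f_1+\tau\nabla\psi(\nu_1),\qquad f_2^\tau=f_2-\tau\nabla\psi(\nu_2),$$
and leave the other blocks unchanged. For small $\tau$, these are immersions with the same normal lines $\nu_k$. They are analytic embeddings if the original blocks are. Their sum $f^\tau$ satisfies
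$$\partial_\tau f^\tau=W(\nu_1,\nu_2):=\nabla\psi(\nu_1)-\nabla\psi(\nu_2).$$

**Step 2: absorbing the deformation.** We construct smooth maps $X_1,X_2$ on $\mathbb{RP}^m\times\mathbb{RP}^m$ with $X_k\perp\nu_k$ and $X_1+X_2=-W$.

Locally, choose a unit vector $n_1$ spanning $\nu_1$ and a frame $e_1,\dots,e_m$ of $\nu_2^\perp$. The functions $n_1^\top e_a$ vanish simultaneously exactly on the diagonal, where their differentials are independent. Since $W$ vanishes on the diagonal, Hadamard's lemma gives smooth local functions $\beta_a$ with
$$-n_1^\top W=\sum_a\beta_a\,n_1^\top e_a.$$
Set $X_2=\sum_a\beta_ae_a$ and $X_1=-W-X_2$. The required conditions are affine, so a partition of unity gives a global solution.

For $k=1,2$, the map $Df_k^\tau$ is an isomorphism onto $\nu_k^\perp$. Let $v_\tau$ be the flow on the compact manifold $\mathcal Z$ of the vector field
$$\big((Df_1^\tau)^{-1}X_1,\ (Df_2^\tau)^{-1}X_2,\ 0,\dots,0\big).$$
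Then $\partial_\tau(f^\tau\circ v_\tau)=0$, so $f^\tau\circ v_\tau=f$. With the smooth density $(v_\tau)_*p$, the decoder $f^\tau$ fits the data.

**Step 3: the objects have changed.** The critical points of $\theta^\top f_1^\tau$ are those of $\theta^\top f_1$, and each critical value is shifted by $\tau\psi(\theta)$. Hence
$$\max\theta^\top f_1^\tau=\max\theta^\top f_1+\tau\psi(\theta).$$
If $f_1^\tau(\mathcal Z_1)$ is a translate of $f_k(\mathcal Z_k)$, this function differs from $\max\theta^\top f_k$ by a linear function. Since $\psi$ is not linear, that happens for at most one $\tau$ for each $k$. Any other small $\tau$ gives the required model. ∎
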